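\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rq}{Remark}

\title{Worst-case sensitivity and stochastic domination\\ for Brown--Resnick random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a non-decreasing performance of a Brown--Resnick max-stable random field can increase when the spatial dependence is changed. The worst case over all such performances is summarized by the least constant $c$ such that the new field is stochastically dominated by $c$ times the old one. When the semivariogram is multiplied by $t>1$, we show that the best exponent $\alpha$ for which $c\le t^\alpha$ at all scales is, up to universal constants, the doubling dimension of the set of sites in the metric given by the semivariogram. For $t<1$, we determine $\log c$ within a factor $13$. We also compare non-proportional semivariograms of finite doubling dimension that are ordered with a multiplicative margin. These results identify all pairs of power semivariograms on $\R^d$ for which $c$ is finite. Dividing the range by $\lambda\ge1$ gives $\lambda^d\le c\le\lambda^{Cd}$ on the whole space, with $C$ universal, and $c\sim\lambda^d$ as $\lambda\to\infty$, whereas no finite $c$ covers a longer range. We deduce one-sided bounds on the sensitivities of monotone risk measures that do not depend on the loss, the return period, the number of sites or the size of the region.
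\end{abstract}

\section{Introduction}

Sensitivity analysis tells a decision maker how far a computed risk can be trusted when the parameters of the model are uncertain. It is especially needed in spatial extremes. A max-stable random field is typically fitted to a few decades of maxima, and is then used for many portfolios, many contracts and return periods far longer than the record. Its dependence parameters are hard to estimate, and their effect on a loss involving thousands of sites is hard to foresee.

\cite{KR} began the sensitivity analysis of max-stable fields. They give conditions under which the derivative of an expected performance with respect to the dependence parameters can be estimated without bias, by the likelihood ratio method for the Brown--Resnick field and by infinitesimal perturbation analysis for the Smith field. Each estimate concerns one performance at one finite set of sites, and in their two-site examples the relative sensitivities become large when the sites are far apart. This raises a question that simulation cannot settle. How sensitive can a risk be, over all losses that increase with the hazard, and does the answer deteriorate as the region grows?

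Existing comparison results cover particular classes of performances. Pointwise ordering of the semivariograms orders the suprema of Brown--Resnick fields \citep{DH} and, more generally, their supermodular performances \citep{CS}. \cite{MS} differentiate the exponent function with respect to the variogram, \cite{Ha} bounds Kolmogorov and Wasserstein distances between max-stable laws, and \cite{MR} order the tails of linear portfolios. The extremal coefficient of a Brown--Resnick field is the Wills functional of a subset of a Hilbert space \citep{Vi}, whose logarithm is characterized in metric terms by \cite{Mo}. None of these results controls, in relative terms, the probability of an arbitrary increasing event, such as the event that an aggregate insured loss exceeds a retention.

The natural tool for this purpose is the usual stochastic order. Two different laws with the same margins are never comparable in that order, so we allow a multiplicative constant and look for the least $c$ such that the perturbed field $Y'$ is dominated by $cY$, where $Y$ is the reference field. We call it the safety factor. When $c$ is an integer, max-stability gives it a concrete meaning: one season of the perturbed model is no worse than the pointwise maximum of $c$ seasons of the reference model, simultaneously for all non-decreasing losses.

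Our main theoretical contribution is a geometric characterization of the growth of this factor. If the semivariogram is multiplied by $t>1$, then $c\le t^{CD}$, where $C$ is universal and $D$ is the doubling dimension of the sites in the metric given by the semivariogram. No exponent smaller than $D/37$ is valid at all scales (Theorem \ref{Th_Dim}). In particular, the exponent stays bounded on unbounded regions and for fields with rough paths, provided that $D$ is finite. In the opposite direction, $\log c$ is governed by the Gaussian width and the squared diameter of the region (Theorem \ref{Th_Width}). For two semivariograms of finite doubling dimension, one of which exceeds the other by a factor $1+\varepsilon$ at large distances, $c$ equals a packing number up to a factor $\exp(CD/\varepsilon)$ and an explicit correction (Theorem \ref{Th_General}).

Our second contribution concerns the power semivariograms on $\R^d$, which are widely used in applications. The safety factor on the whole space is finite exactly when the smoothness increases, or when it is unchanged and the range does not increase. We obtain its exact asymptotic behaviour as the new range tends to zero, and bounds on the derivatives with respect to both parameters, the smoothness being kept away from $0$ and $2$ when it is varied (Theorem \ref{Th_Power}). Thus, overestimating the range can be offset by a correction of the margins that does not depend on the region, and underestimating it cannot.

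Section \ref{Sec_Main} defines the safety factor and states the general results. Section \ref{Sec_Risk} treats power semivariograms and risk measures, and Section \ref{Sec_Disc} lists some open questions. Throughout, $|\cdot|$ and $u\cdot v$ denote the Euclidean norm and inner product, $\vee$ is the pointwise maximum, and $\bar\Phi$ is the standard Gaussian survival function. Unless stated otherwise, $C$ is a universal constant that may change from line to line. The proofs are gathered in the appendix.

\section{Worst-case sensitivities}\label{Sec_Main}

\subsection{Brown--Resnick random fields and associated safety factor}

Let $T$ be any set of sites and $W$ a centred Gaussian field on $T$, with semivariogram $\gamma(x,y)=\mathrm{Var}(W(x)-W(y))/2$ and canonical pseudo-metric $\delta=\sqrt{2\gamma}$. Put $Z_\gamma=\exp(W-\mathrm{Var}(W)/2)$. The Brown--Resnick field is
\[
Y_\gamma=\bigvee_{i\ge1}U_iZ_i,
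\]
where the $U_i$ form a Poisson process on $(0,\infty)$ with intensity $u^{-2}\dd u$ and the $Z_i$ are independent copies of $Z_\gamma$. It has standard Fr\'echet margins, and its law depends on $\gamma$ only \citep{KSH}.

We write $Y'\preceq Y$ if $\E[H(Y')]\le\E[H(Y)]$ for every bounded, measurable and non-decreasing function $H$ of finitely many sites. For fields with continuous paths on $\R^d$, this is equivalent to the existence of a coupling in which $Y'\le Y$ everywhere; apply \cite{KKO} on a countable dense set. The \emph{safety factor} of $\gamma'$ relative to $\gamma$ is
\[
c(\gamma'\mid\gamma)=\inf\{c>0:\ Y_{\gamma'}\preceq c\,Y_\gamma\}\in[1,\infty].
\]

We call \emph{gauge} a non-decreasing function $\rho:(0,\infty)^F\to(0,\infty)$, with $F\subset T$ finite, that is homogeneous of degree one. Weighted sums and order statistics are gauges; convexity is not required. Regular variation of max-stable vectors \citep[Chapter 5]{Re} gives
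\begin{equation}\label{Eq_Tail}
m_\rho(\gamma):=\E[\rho(Z_\gamma)]=\lim_{u\to\infty}u\,\Pp(\rho(Y_\gamma)>u).
\end{equation}

\begin{Prop}\label{Prop_Gauge}
We have $Y_{\gamma'}\preceq c\,Y_\gamma$ if and only if $m_\rho(\gamma')\le c\,m_\rho(\gamma)$ for every gauge $\rho$. Hence $c(\gamma'\mid\gamma)=\sup_\rho m_\rho(\gamma')/m_\rho(\gamma)$.
\end{Prop}

This reduction is the max-stable counterpart of the comparison of stable vectors through their L\'evy measures by \cite{ST}. The difficulty lies in bounding the supremum.

\subsection{The case of proportional semivariograms}

Let $L(\gamma)$ be the supremum of the cardinalities of the subsets of $T$ whose pairwise $\delta$-distances all lie in $[r,4r]$ for some $r>0$. We call $D(\gamma)=\log L(\gamma)$ the \emph{doubling dimension} of $\gamma$. This agrees with the usual notion up to universal factors: if $L_0$ is the least integer such that every ball is covered by $L_0$ balls of half its radius, then $L_0\le L(\gamma)\le L_0^4$. Note that $D(t\gamma)=D(\gamma)$ for $t>0$, and that $D(\gamma)$ cannot increase when sites are removed.

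\begin{Th}\label{Th_Dim}
Let $\gamma$ be a semivariogram on an arbitrary set, not identically zero. Let $\alpha(\gamma)\in[0,\infty]$ be the least $\alpha$ such that
\[
Y_{t'\gamma}\preceq(t'/t)^{\alpha}\,Y_{t\gamma}\qquad\text{for all }0<t<t',
\]
with $\alpha(\gamma)=\infty$ if there is none. Then
\[
D(\gamma)/37\ \le\ \alpha(\gamma)\ \le\ C\,D(\gamma).
\]
\end{Th}

The lower bound uses maxima only. Therefore, up to a universal factor in the exponent, no gauge can grow faster than the extremal coefficients do at their worst scale.

For the upper bound, the pathwise derivative of the spectral function cannot be used as it stands, because it grows with the distance to the site where $W$ is pinned to zero. We pin it at a random site, drawn with probability proportional to a power of the spectral function. With the power one, this is the device of \cite{DY} and \cite{DM}. A power smaller than $1/2$ leaves a negative quadratic term in the derivative. The logarithmic Sobolev and transport inequalities then show that this term absorbs the effect of the gauge on the small-scale fluctuations of $W$, whatever the gauge is.

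The next result has explicit constants and also covers the opposite direction. Let $\Delta=\sup_{x,y}\delta(x,y)$, and let $w=\sup_F\E[\max_{x\in F}W(x)]$ be the Gaussian width, where $F$ runs over the finite subsets of $T$.

\begin{Th}\label{Th_Width}
If $\sigma>1$, then $\log c(\sigma^2\gamma\mid\gamma)\le(\sigma-1)w$. If $0<\sigma<1$, then
\[
B/13\le\log c(\sigma^2\gamma\mid\gamma)\le B,\qquad\text{where }B=(1-\sigma)w+(1-\sigma^2)\Delta^2\in[0,\infty].
\]
\end{Th}

Letting the reference scale tend to zero in the first bound recovers the inequality
\begin{equation}\label{Eq_Wills}
\E\Big[\max_{x\in F}Z_\gamma(x)\Big]\le e^{w}
\end{equation}
of \cite{Mc} and \cite{Vi}.

\subsection{The case of general semivariograms}

The gauge $\min(z_x,z_y)$ has $m_\rho(\gamma)=2\bar\Phi(\delta(x,y)/2)$. Since $-(\log\bar\Phi)'(u)\ge u$, Proposition \ref{Prop_Gauge} yields the necessary condition
\begin{equation}\label{Eq_Pair}
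\gamma'\ge\gamma-4\log c(\gamma'\mid\gamma).
\end{equation}
In finite doubling dimension, a slightly stronger condition on pairs of sites, together with a packing condition, controls all non-decreasing performances.

\begin{Th}\label{Th_General}
Let $\gamma$ and $\gamma'$ be semivariograms on $T$ with doubling dimensions at most $D$, where $1\le D<\infty$. Assume that $\gamma'\ge(1+\varepsilon)\gamma-b$ for some $0<\varepsilon\le1$ and $b\ge0$. Let $N\in[1,\infty]$ be the supremum of the cardinalities of the subsets of $T$ in which all pairs of distinct sites satisfy $2\gamma\le D\le2\gamma'$. Then
\[
e^{-CD}N\ \le\ c(\gamma'\mid\gamma)\ \le\ e^{\,b+CD/\varepsilon}N.
\]
\end{Th}

\begin{Rq}
The margin $\varepsilon$ cannot be removed. On $T=\mathbb Z$, let $\gamma(x,y)=(x-y)^2/2$ and $\gamma'=\gamma+\mathbf 1_{x\ne y}$. Both dimensions and $N$ are finite, and $\gamma'\ge\gamma$. Consider the gauge
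\[
\rho(z)=\max_{1\le x\le k}e^{x^2/2}\sqrt{z_xz_{-x}}.
\]
Taking $W(0)=0$, we get $\rho(Z_\gamma)=1$. On the other hand, $m_\rho(\gamma')$ is the expected maximum of $k$ independent copies of a non-degenerate log-normal variable. Hence $c(\gamma'\mid\gamma)=\infty$.
\end{Rq}

\section{Application to risk assessment}\label{Sec_Risk}

\subsection{Power semivariograms on the whole space}

Let $T=\R^d$ and $\gamma_{\kappa,\psi}(x,y)=(|x-y|/\kappa)^\psi$, with range $\kappa>0$ and smoothness $0<\psi\le2$. The value $\psi=2$ corresponds to the isotropic Smith field.

\begin{Th}\label{Th_Power}
i) The factor $c(\gamma_{\kappa',\psi'}\mid\gamma_{\kappa,\psi})$ is finite if and only if either $\psi'>\psi$, or $\psi'=\psi$ and $\kappa'\le\kappa$.

ii) For $\lambda\ge1$, the factor $c_\lambda=c(\gamma_{\kappa/\lambda,\psi}\mid\gamma_{\kappa,\psi})$ satisfies
\[
\lambda^d\le c_\lambda\le\lambda^{Cd}\qquad\text{and}\qquad\lim_{\lambda\to\infty}\lambda^{-d}c_\lambda=1.
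\]
If $\psi=2$, then $c_\lambda=\lambda^d$.

iii) For every compact interval $I\subset(0,2)$, there is a constant $C_{d,I}$ such that
\[
c(\gamma_{\kappa,\psi'}\mid\gamma_{\kappa,\psi})\le\exp\big(C_{d,I}(\psi'-\psi)\big)\qquad\text{for all }\psi\le\psi'\text{ in }I.
\]
\end{Th}

For instance, $Y=Y_{\gamma_{\kappa,\psi}}$ can be coupled with a copy $\tilde Y$ of itself in such a way that $\tilde Y(\lambda x)\le\lambda^{Cd}\,Y(x)$ for every $x\in\R^d$. By contrast, Theorem \ref{Th_Width} shows that, on a ball of large radius $r$, the logarithm of the safety factor for doubling the range is of order $(r/\kappa)^\psi$.

\subsection{Risk measures and their derivatives}

In applications, the field is transformed at each site to a generalized extreme-value distribution with location $\mu$, scale $\tau$ and shape $\xi$. Multiplying $Y$ by $c$ replaces these parameters with
\begin{equation}\label{Eq_GEV}
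\mu+\tau(c^\xi-1)/\xi,\qquad\tau c^\xi,\qquad\xi,
\end{equation}
the first being $\mu+\tau\log c$ when $\xi=0$. Take $c=c(\gamma'\mid\gamma)$, assumed finite, and any loss that is non-decreasing in the hazard at finitely many sites. The loss under $\gamma'$ is stochastically smaller than the loss under $\gamma$ with the margins \eqref{Eq_GEV}. Their values-at-risk, expected shortfalls and stop-loss premiums are then ordered at every level. By \eqref{Eq_Tail} and Proposition \ref{Prop_Gauge}, no smaller $c$ orders all values-at-risk.

Now let $H$ be bounded and non-decreasing, and let $R(\kappa,\psi,a)=\E[H(aY_{\gamma_{\kappa,\psi}})]$ be the expected performance. Differentiating the inequalities of Theorem \ref{Th_Power} at $\lambda=1$ and $\psi'=\psi$ gives
\[
-\kappa\frac{\partial R}{\partial\kappa}\le Cd\;a\frac{\partial R}{\partial a},\qquad
\frac{\partial R}{\partial\psi}\le C_{d,I}\;a\frac{\partial R}{\partial a},
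\]
wherever these derivatives exist, with $\psi$ interior to $I$ in the second inequality. The derivatives with respect to the dependence parameters are thus bounded on one side by the derivative with respect to the marginal scale. The constants depend neither on $H$ nor on the sites.

On a region of moderate size, Theorem \ref{Th_Width} gives explicit two-sided bounds. The wind speed study of \cite{KR} uses $176$ grid points in a rectangle of $3.75^\circ$ by $2.5^\circ$, with fitted values $\kappa=3.05$ and $\psi=0.86$. With distances in degrees, $\Delta^2\le2.80$, and the Sudakov--Fernique inequality gives $w\le\Delta\sqrt{\log176}\le3.81$. For every gauge $\rho$ on this grid and every return period, the elasticity with respect to $\kappa$ of the return level of $\rho(Y)$, when it exists, therefore lies in
\[
\big[-\psi w/2,\ \psi(w+2\Delta^2)/2\big]\subset[-1.7,\ 4.1].
\]

\section{Discussion}\label{Sec_Disc}

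We have measured a change in the dependence of a Brown--Resnick field by the change of scale that covers it for all non-decreasing performances. For proportional semivariograms, the cost of weaker dependence is governed by the dimension of the region, and that of stronger dependence by its size.

Several questions remain open. The universal constant produced by the proof of Theorem \ref{Th_Dim} is large, so that Theorem \ref{Th_Width} is more useful numerically on small regions. We do not know whether $c_\lambda=\lambda^d$ for all $\lambda\ge1$ when $\psi<2$, nor what the best dependence on $\varepsilon$ in Theorem \ref{Th_General} is. Finally, our bounds rely on the Gaussian structure, and it would be interesting to know which other max-stable fields have finite safety factors on unbounded regions.

\appendix

\section{Proofs of the main results}

\subsection{Proof of Proposition \ref{Prop_Gauge}}

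Necessity follows from \eqref{Eq_Tail}. For sufficiency, fix a finite set $F$ and $a>0$. Let $\Lambda$ and $\Lambda'$ be the exponent measures of $cY_\gamma$ and $Y_{\gamma'}$ on $(0,\infty)^F$. If $A$ is a non-empty increasing Borel subset of $\{\max y>a\}$, then $\rho(z)=1/\inf\{u:uz\in A\}$ is a gauge, and
\[
\Lambda'(A)=m_\rho(\gamma')\le c\,m_\rho(\gamma)=\Lambda(A).
\]
Restrict both measures to $\{\max y>a\}$ and take their images under $y\mapsto y\vee a$. Add an atom at the constant vector $a$ to the image of $\Lambda'$, so that both images have the same finite mass $\theta$. After normalization they are stochastically ordered. The vectors $Y_{\gamma'}\vee a$ and $(cY_\gamma)\vee a$ are the maxima of $a$ and of a Poisson$(\theta)$ number of independent draws from these two laws, so they are ordered too. The stochastic order is closed under weak convergence \citep{KKO}, and we let $a\to0$. \qed

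\subsection{Preliminary results}

Fix a finite set $F\subset T$ and points $v_y\in\R^n$, $y\in F$, such that $|v_y-v_z|=\delta(y,z)$. Let $G$ be standard Gaussian in $\R^n$, and put
\[
X_y=X_y(\zeta)=-|\zeta-v_y|^2/2,\qquad\zeta\in\R^n.
\]
We may take $W(y)=G\cdot v_y$. For every measurable $f\ge0$ that is homogeneous of degree one and every $s\in F$,
\begin{equation}\label{Eq_Rep}
\E[f(Z_\gamma)]=(2\pi)^{-n/2}\int_{\R^n}f\big(e^{X(\zeta)}\big)\,\dd\zeta
=\E\Big[f\Big(\big(e^{G\cdot(v_y-v_s)-\delta(y,s)^2/2}\big)_{y\in F}\Big)\Big].
\end{equation}
To see this, absorb the Gaussian density into $f$ and then translate $\zeta$ by $v_s$. This is the known representation of a Brown--Resnick vector by Gaussian storms \citep[e.g.,][]{MS}.

To a gauge $\rho$ we associate $\phi(X)=\log\rho(e^X)$. This function is non-decreasing and satisfies $\phi(X+a)=\phi(X)+a$ for constants $a$, so it is $1$-Lipschitz for the maximum norm. Mollification preserves these properties and approximates $\phi$ uniformly. When proving inequalities between the $m_\rho$, we may therefore assume that $\phi$ is smooth, and its gradient is then a probability vector.

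We use the following classical facts. If a probability measure $\nu$ has a smooth positive density $f$ with respect to the law of $G$, the inequalities of \cite{Ta} and \cite{Gr} bound their quadratic Wasserstein distance $\mathcal W_2$ by
\begin{equation}\label{Eq_WI}
\mathcal W_2^2\le2\int\log f\,\dd\nu\le\int|\nabla\log f|^2\,\dd\nu.
\end{equation}
For every Lipschitz function $f$ on $\R^n$,
\begin{equation}\label{Eq_Var}
\sup_{h\in\R^n}\E\big[f(G+h)-|h|^2/2\big]\le\log\E\big[e^{f(G)}\big]\le\E\Big[\sup_{h\in\R^n}\big\{f(G+h)-|h|^2/2\big\}\Big].
\end{equation}
The first inequality follows from a translation and Jensen's inequality, and the second from the dual form of Talagrand's inequality \citep{BG}. For Dudley's entropy bound and Gaussian concentration, see \cite{LT}.

\begin{Lem}\label{Lem_Geo}
Let $\max(D(\gamma),\log2)\le D<\infty$, $s\in F$ and $0<\eta\le1$.

i) If every ball of $F$ of radius $\sqrt D/3$ contains at most $N$ points of $S\subset F$, then $\sum_{y\in S}e^{-\eta\delta(y,s)^2}\le Ne^{CD/\eta}$.

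ii) The variable $M_s(\eta)=\max_{y\in F}\{|G\cdot(v_y-v_s)|-\eta\,\delta(y,s)^2\}\ge0$ satisfies $\E[M_s(\eta)]\le CD/\eta$.
\end{Lem}

\begin{proof}
Call a set $r$-separated if its pairwise distances are at least $r$. A maximal $r$-separated subset of a ball of radius $2r$ has at most $e^D$ points. Hence a ball of radius $2^kr$ is covered by at most $e^{kD}$ balls of radius $r$. The sum in i) is thus at most
\[
N+N\sum_{k\ge1}\exp\big(kD-\eta4^{k-1}D/9\big)\le Ne^{CD/\eta}.
\]

For ii), replacing $v$ with $\eta v$ reduces the claim to $\eta=1$. Let $V(r)$ be the maximum of $|G\cdot(v_y-v_s)|$ over $\delta(y,s)\le r$. Dudley's bound gives $\E[V(r)]\le C_0r\sqrt D$ with $C_0\ge1$ universal. Put $r_k=2^{k+3}C_0\sqrt D$, so that $\E[V(r_k)]\le r_k^2/8$. We have
\[
M_s(1)\le V(r_0)+\sum_{k\ge1}\big(V(r_k)-r_k^2/4\big)_+.
\]
As $V(r_k)$ is $r_k$-Lipschitz in $G$, Gaussian concentration bounds the expectation of the $k$-th summand by $8\exp(-r_k^2/128)$. The result follows.
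\end{proof}

The next lemma is the key step. Fix a smooth $\phi$ as above, a non-empty set $S\subset F$ and $0<\beta\le1/4$. Let $\zeta$ be random with density proportional to $e^{\phi(X(\zeta))}$. Given $\zeta$, let $x\in F$ and $s,s'\in S$ be independent random sites, where $x$ has law $p=(\nabla\phi)(X)$ and both $s$ and $s'$ have law
\[
\pi_y=e^{\beta X_y}\Big/\sum_{z\in S}e^{\beta X_z},\qquad y\in S.
\]
Put $A=\E[\delta(x,s)^2]$.

\begin{Lem}\label{Lem_Key}
i) Let $g_y\in\R^n$, $y\in F$, and let $m(t)$ be the value of $m_\rho$ for the points $v_y+tg_y$. Then
\[
\frac{m'(0)}{m(0)}=\E\big[(\zeta-v_x)\cdot(g_x-g_s)\big]+\frac\beta2\,\E\big[(v_s-v_{s'})\cdot(g_s-g_{s'})\big].
\]

ii) On an extension of the probability space, $\zeta-v_s=G+h$, where $G$ is standard Gaussian and independent of $s$, and $\E[|h|^2]\le2A$. If $S$ is a singleton, then $\E[|h|^2]\le A$.

iii) For every function $k\ge0$ on $S\times S$,
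\[
\E\Big[\sum_{y\in S}e^{\beta(X_y-X_s)}k(y,s)\Big]\le\max_{y\in S}\sum_{z\in S}k(y,z).
\]
\end{Lem}

\begin{proof}
Let $\bar v=\sum_{y\in S}\pi_yv_y$. The gradients with respect to $\zeta$ are
\[
\nabla[\phi(X)]=\sum_{y\in F}p_y(v_y-\zeta),\qquad\nabla\log\pi_y=\beta(v_y-\bar v).
\]
The function $e^{\phi(X)}$ has Gaussian decay, so we may differentiate \eqref{Eq_Rep} under the integral. This gives $m'(0)/m(0)=\E[(\zeta-v_x)\cdot g_x]$. The divergence of the vector field $e^{\phi(X)}\sum_{y\in S}\pi_yg_y$ has integral zero, which means that
\[
\E[(\zeta-v_x)\cdot g_s]=\beta\,\E[(v_s-\bar v)\cdot g_s]=\frac\beta2\,\E[(v_s-v_{s'})\cdot(g_s-g_{s'})].
\]
This proves i).

Given $\zeta$, the sites $x$ and $s$ are independent and $\bar v$ is the mean of $v_s$. Consequently
\begin{equation}\label{Eq_VarA}
\tfrac12\,\E[\delta(s,s')^2]=\E[|v_s-\bar v|^2]\le A.
\end{equation}
Given $s$, the law of $\zeta-v_s$ has a density proportional to $e^{\phi(X)}\pi_se^{|\zeta-v_s|^2/2}$ with respect to the standard Gaussian law. Its logarithmic gradient is
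\[
\sum_{y\in F}p_y(v_y-v_s)+\beta(v_s-\bar v).
\]
By Jensen's inequality and \eqref{Eq_VarA}, the $L^2$ norm of this vector under the joint law of $(\zeta,s)$ is at most $(1+\beta)\sqrt A\le\sqrt{2A}$. The second term vanishes if $S$ is a singleton. We obtain ii) by applying \eqref{Eq_WI} and choosing an optimal coupling for each value of $s$.

Finally, $\pi_ze^{\beta(X_y-X_z)}=\pi_y$. The conditional expectation given $\zeta$ in iii) therefore equals $\sum_{y\in S}\pi_y\sum_{z\in S}k(y,z)$.
\end{proof}

Expanding the squares gives
\begin{equation}\label{Eq_Id}
(\zeta-v_x)\cdot(v_x-v_s)=X_x-X_s-\delta(x,s)^2/2.
\end{equation}
If $\bar x\in F$ is any site with $\delta(x,\bar x)\le r$, we obtain in the same way
\begin{align}
X_x-X_{\bar x}&=(G+h)\cdot(v_x-v_{\bar x})+\big(\delta(\bar x,s)^2-\delta(x,s)^2\big)/2\notag\\
&\le|G\cdot(v_x-v_s)|+|G\cdot(v_{\bar x}-v_s)|+r|h|+r\,\delta(x,s)+r^2/2.\label{Eq_Local}
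\end{align}
We denote by $\mathcal E$ the derivative of $\sigma\mapsto\log m_\rho(\sigma^2\gamma)$ at $\sigma=1$. It is given by Lemma \ref{Lem_Key} i) with $g=v$.

\subsection{Proof of Theorem \ref{Th_Dim}}

\emph{Upper bound.} Assume that $D=D(\gamma)$ is finite; it is at least $\log2$. Let $S$ be a maximal $\sqrt D$-separated subset of $F$, and assign to each $y\in F$ a site $\bar y\in S$ with $\delta(y,\bar y)\le\sqrt D$. Then
\begin{equation}\label{Eq_Net}
\delta(\bar x,s)^2\le2\,\delta(x,s)^2+2D.
\end{equation}
Take $\beta=1/4$. Lemma \ref{Lem_Key} i), \eqref{Eq_VarA} and \eqref{Eq_Id} yield
\begin{equation}\label{Eq_Step1}
\mathcal E\le\E[X_{\bar x}-X_s]+\E[X_x-X_{\bar x}]-A/4.
\end{equation}
By Jensen's inequality, Lemma \ref{Lem_Key} iii) and Lemma \ref{Lem_Geo} i) with $N=1$,
\[
\E\Big[X_{\bar x}-X_s-\frac{\delta(\bar x,s)^2}{16}\Big]\le4\log\E\Big[\sum_{y\in S}e^{(X_y-X_s)/4}\,e^{-\delta(y,s)^2/64}\Big]\le CD.
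\]
With \eqref{Eq_Net}, this gives $\E[X_{\bar x}-X_s]\le A/8+CD$.

Next we use \eqref{Eq_Local} with $r=\sqrt D$. By \eqref{Eq_Net}, its first two terms sum to at most
\[
2M_s(1/48)+\big(3\,\delta(x,s)^2+2D\big)/48.
\]
Since $G$ is independent of $s$, Lemma \ref{Lem_Geo} ii) and Lemma \ref{Lem_Key} ii) give
\[
\E[X_x-X_{\bar x}]\le A/16+3\sqrt{DA}+CD.
\]
Inserting both bounds in \eqref{Eq_Step1}, we obtain
\[
\mathcal E\le-A/16+3\sqrt{DA}+CD\le(36+C)D.
\]
The same bound holds for every multiple of $\gamma$, as the dimension is unchanged. Integrating with respect to $\log\sigma$ gives $m_\rho(t'\gamma)\le(t'/t)^{CD}m_\rho(t\gamma)$ for every gauge, and Proposition \ref{Prop_Gauge} applies.

\emph{Lower bound.} Let $F$ consist of $L\ge2$ sites with pairwise distances in $[r,4r]$, and let $\rho$ be the maximum over $F$. Define $\sigma_1$ and $\sigma_2$ by $\sigma_1r=\sqrt{\log L}/24$ and $\sigma_2r=4\sqrt{\log L}$. The Gaussian width of $F$ for $\sigma_1^2\gamma$ is at most $4\sigma_1r\sqrt{2\log L}\le(\log L)/4$. Hence $m_\rho(\sigma_1^2\gamma)\le L^{1/4}$ by \eqref{Eq_Wills}.

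Splitting according to the site where the maximum is attained, and using \eqref{Eq_Rep} and $\bar\Phi(u)\le e^{-u^2/2}/2$, we get
\[
m_\rho(\sigma_2^2\gamma)\ge L\big(1-L\,\bar\Phi(\sigma_2r/2)\big)\ge L-1/2\ge L^{1/2}.
\]
Since $\sigma_2/\sigma_1=96$, it follows that $96^{2\alpha(\gamma)}\ge L^{1/4}$, so $\alpha(\gamma)\ge(\log L)/37$. \qed

\subsection{Proof of Theorem \ref{Th_Width}}

Apply Lemma \ref{Lem_Key} with $S=\{s\}$, and put $u_y=v_y-v_s$. Then
\[
\mathcal E=\E[G\cdot u_x]+\E[h\cdot u_x]-A,\qquad|\E[G\cdot u_x]|\le w,\qquad|\E[h\cdot u_x]|\le A\le\Delta^2.
\]
Hence $-w-2\Delta^2\le\mathcal E\le w$. Applied to $\sigma^2\gamma$, this reads
\[
-w-2\sigma\Delta^2\le\frac{\dd}{\dd\sigma}\log m_\rho(\sigma^2\gamma)\le w.
\]
Integration and Proposition \ref{Prop_Gauge} give both upper bounds.

Now let $\sigma<1$ and $c=c(\sigma^2\gamma\mid\gamma)$. By \eqref{Eq_Pair},
\begin{equation}\label{Eq_Low1}
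\log c\ge(1-\sigma^2)\Delta^2/8,
\end{equation}
so we may assume that $\Delta<\infty$. Take $\phi(X)=-k^{-1}\log\sum_{y\in F}e^{-kX_y}$ with $k>0$. It satisfies $\sum_yp_yX_y\le\min_yX_y+\epsilon_k$, where $\epsilon_k=k^{-1}\log\mathrm{card}(F)$. By \eqref{Eq_Id} and the inequality $X_y-X_s\le(G+h)\cdot u_y$,
\[
\mathcal E\le\E\Big[\min_{y\in F}(G+h)\cdot u_y\Big]+\epsilon_k\le-\E\Big[\max_{y\in F}W(y)\Big]+\Delta^2+\epsilon_k.
\]
We apply this at all scales between $\sigma$ and $1$, integrate, let $k\to\infty$ and take the supremum over $F$. This gives
\[
\log c\ge(1-\sigma)w-(1-\sigma^2)\Delta^2/2.
\]
Adding twelve times \eqref{Eq_Low1} yields $13\log c\ge B$. \qed

\subsection{Proof of Theorem \ref{Th_General}}

Primes denote the objects associated with $\gamma'$.

\emph{Lower bound.} Let $F$ be a finite set as in the definition of $N$, and let $\rho$ be the maximum over $F$. The $\delta$-diameter of $F$ is at most $\sqrt D$, so Lemma \ref{Lem_Geo} ii) and \eqref{Eq_Wills} give $m_\rho(\gamma)\le e^{CD}$. Moreover $\rho(z)\ge\sum_sz_s^{3/2}/\sum_yz_y^{1/2}$. Applying \eqref{Eq_Rep} and Jensen's inequality to each term, and then Lemma \ref{Lem_Geo} i), we get
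\[
m_\rho(\gamma')\ge\sum_{s\in F}\Big(\sum_{y\in F}e^{-\delta'(y,s)^2/8}\Big)^{-1}\ge e^{-CD}\,\mathrm{card}(F).
\]

\emph{Upper bound.} Assume that $N<\infty$. Let $\rho$ be a gauge on a finite set $F$, let $S$ be a maximal subset of $F$ that is $\sqrt D$-separated for $\delta'$, and put $\eta=\varepsilon/60$. For $\beta>0$ and $s\in S$, define
\[
\phi_s^\beta(X)=\phi(X)+\beta X_s-\log\sum_{y\in S}e^{\beta X_y}.
\]
Then $\sum_{s\in S}e^{\phi_s^\beta}=e^\phi$ and $\phi^\beta_s(X+a)=\phi^\beta_s(X)+a$. By \eqref{Eq_Rep}, $m_\rho(\gamma)=\sum_{s\in S}J_s$ and $m_\rho(\gamma')=\sum_{s\in S}J'_s$, where, with $u_y=v_y-v_s$,
\[
J_s=\E\Big[\exp\phi_s^{\eta}\big((G\cdot u_y-|u_y|^2/2)_y\big)\Big],\qquad
J'_s=\E\Big[\exp\phi_s^{6\eta}\big((G\cdot u'_y-|u'_y|^2/2)_y\big)\Big].
\]
We compare $J_s$ and $J'_s$ for a fixed $s$.

For $\zeta\in\R^n$, put $q_y=|\zeta-v_y|^2/2$ and $h=\zeta-v_s$. We have
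\[
(G+h)\cdot u_y-|u_y|^2/2-|h|^2/2=G\cdot u_y-q_y.
\]
With $q'$ defined in the same way from a point $\zeta'$, \eqref{Eq_Var} thus gives
\begin{equation}\label{Eq_MF}
\log J_s\ge\sup_\zeta\E\big[\phi_s^\eta(G\cdot u-q)\big],\qquad\log J'_s\le\E\Big[\sup_{\zeta'}\phi_s^{6\eta}(G\cdot u'-q')\Big].
\end{equation}
Since $|u_y|^2\le4q_y+4q_s$, the variable $M=M_s(\eta/4)$ satisfies
\begin{equation}\label{Eq_Noise}
|G\cdot u_y|\le M+\eta q_y+\eta q_s,\qquad\E[M]\le CD/\eta,
\end{equation}
for all $y$ and $\zeta$. The same holds with primes.

Keeping one term in the sum that defines $\phi_s^{6\eta}$, we deduce from \eqref{Eq_Noise} that
\[
\phi_s^{6\eta}(G\cdot u'-q')\le\phi\big(-(1-\eta)q'\big)+2M'-4\eta q'_s+12\eta\min_{z\in S}q'_z.
\]
By maximality of $S$, $\min_{z\in S}q'_z\le2q'_y+D$ for every $y\in F$. We move the last term inside $\phi$ and use monotonicity to obtain
\begin{equation}\label{Eq_Up}
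\log J'_s\le\sup_{\zeta'}\big\{\phi\big(-(1-25\eta)q'\big)-4\eta q'_s\big\}+CD/\eta.
\end{equation}

In the other direction, \eqref{Eq_Noise} gives $\phi(G\cdot u-q)\ge\phi(-(1+\eta)q)-M-\eta q_s$, as well as
\[
G\cdot u_y-q_y\le M+\eta q_s-q_y/2\le M+q_s-|u_y|^2/8.
\]
Every $\delta$-ball of radius $\sqrt D/3$ contains at most $N$ points of $S$. Hence \eqref{Eq_MF} and Lemma \ref{Lem_Geo} i) imply that, for every $\zeta$,
\begin{equation}\label{Eq_Down}
\log J_s\ge\phi\big(-(1+\eta)q\big)-3\eta q_s-\log N-CD/\eta.
\end{equation}

Let $(e_y)$ be the canonical basis of $\R^F$. By assumption, the map $(v'_y,\sqrt b\,e_y)\mapsto\sqrt{1+\varepsilon}\,v_y$ is $1$-Lipschitz. The theorem of \cite{Ki} states that a $1$-Lipschitz map from a subset of a Euclidean space into another Euclidean space has a $1$-Lipschitz extension to the whole space. Evaluating such an extension at $(\zeta',0)$, we find for each $\zeta'$ a point $\zeta$ such that
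\[
(1+\varepsilon)q_y\le q'_y+b/2\qquad\text{for all }y\in F.
\]
As $1+\eta\le(1-25\eta)(1+\varepsilon)$, this implies $(1+\eta)q\le(1-25\eta)q'+b/2$ and $3\eta q_s\le4\eta q'_s+b/2$. Comparing \eqref{Eq_Up} and \eqref{Eq_Down}, we conclude that $J'_s\le Ne^{b+CD/\varepsilon}J_s$. It remains to sum over $s$ and to apply Proposition \ref{Prop_Gauge}. \qed

\subsection{Proof of Theorem \ref{Th_Power}}

A set whose $\delta$-distances lie in $[r,4r]$ has Euclidean distances in $[a,16^{1/\psi}a]$ for some $a>0$. Comparing volumes gives
\begin{equation}\label{Eq_DimPower}
D(\gamma_{\kappa,\psi})\le d\log(1+2\cdot16^{1/\psi})\le5d/\psi.
\end{equation}
The necessity in i) follows from \eqref{Eq_Pair}. If $\psi'>\psi$, then $\gamma_{\kappa',\psi'}\ge2\gamma_{\kappa,\psi}-b$ for some $b$, and the number $N$ in Theorem \ref{Th_General} is finite, again by comparing volumes. That theorem shows that the safety factor is finite. The remaining case of i) is contained in ii). The factors in ii) and iii) do not depend on $\kappa$, by a dilation of $\R^d$, so we take $\kappa=1$.

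\subsubsection{The range parameter}

Since $\gamma_{1/\lambda,\psi}=\lambda^\psi\gamma_{1,\psi}$, Theorem \ref{Th_Dim} and \eqref{Eq_DimPower} give $c_\lambda\le\lambda^{Cd}$.

In the rest of this subsection, constants may depend on $d$ and $\psi$. Let $Z(x)=\exp(W(x)-|x|^\psi)$, with $W$ continuous and $W(0)=0$. Almost surely, $\log Z(x)\sim-|x|^\psi$ at infinity. Put $f_0=Z/\int Z$. Under the probability with density $Z(s)$, the field $Z/Z(s)$ has the law of $Z(\cdot-s)$. Inserting $1=\int f_0(s)\,\dd s$ in $\E[\rho(Z)]$ gives the known representation \citep{DM}
\[
m_\rho(\gamma_{1,\psi})=\int_{\R^d}\E\big[\rho(f_0(\cdot-s))\big]\,\dd s.
\]
By translation invariance of the Lebesgue measure, we may replace $f_0$ with $f=f_0(x^*+\cdot)$, where $x^*$ is a measurable choice of a point at which $f_0$ is maximal. Dilating the sites, we get
\begin{equation}\label{Eq_M3}
m_\rho(\gamma_{1/\lambda,\psi})=\lambda^d\int_{\R^d}\E\big[\rho\big(f(\lambda(\cdot-s))\big)\big]\,\dd s.
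\end{equation}

We claim that $\overline H(a)=\E[\sup_xf(x)e^{a|x|^\psi}]$ is finite for some $a>0$. For $k\in\mathbb Z^d$, let $O_k$ be the oscillation of $\log Z$ on the cube $Q_k=k+[0,1]^d$. From $\int Z\ge(\int_{Q_k}Z\int_{Q_0}Z)^{1/2}$, we obtain
\[
\sup_{Q_k}f_0\le Z(k)^{1/2}e^{2O_k+O_0}.
\]
Now $O_k$ is at most $C(1+|k|^{\psi/2})$ plus the oscillation of $W$ on $Q_k$. The latter has all exponential moments, and its law does not depend on $k$. Since $\E[Z(k)^{3/4}]^{2/3}=e^{-|k|^\psi/8}$, H\"older's inequality gives
\[
\E\Big[\sup_{Q_k}f_0\Big]\le C\exp\big(-|k|^\psi/8+C|k|^{\psi/2}\big).
\]
Summing over $k$ shows that $\sup_yf_0(y)e^{4a|y|^\psi}$ is integrable for small $a$. This variable dominates $\sup_xf(x)e^{a|x|^\psi}$, because $|x|^\psi\le4\max(|x^*+x|^\psi,|x^*|^\psi)$ and $f_0\le f_0(x^*)$. The claim follows.

Let $\mathcal H=\E[f(0)]\in(0,\infty)$ and $\underline H(a)=\E[\inf_xf(x)e^{a|x|^\psi}]$. The function $f$ is positive, continuous and maximal at $0$, and $\log f(x)\sim-|x|^\psi$. Dominated and monotone convergence therefore give $\overline H(a)\to\mathcal H$ as $a\to0$ and $\underline H(a)\to\mathcal H$ as $a\to\infty$. With $K=\int\rho(e^{-a|\cdot-s|^\psi})\,\dd s$, we deduce from \eqref{Eq_M3} that
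\[
m_\rho(\gamma_{1/\lambda,\psi})\le\lambda^d\,\overline H(a\lambda^{-\psi})K,\qquad m_\rho(\gamma_{1,\psi})\ge\underline H(a)K.
\]
Thus $\lambda^{-d}c_\lambda\le\overline H(a\lambda^{-\psi})/\underline H(a)$. Letting $\lambda\to\infty$ and then $a\to\infty$ gives $\limsup\lambda^{-d}c_\lambda\le1$. If $\psi=2$, then $f(x)=\pi^{-d/2}e^{-|x|^2}$, so $f(\lambda\,\cdot)\le f$ and \eqref{Eq_M3} gives $c_\lambda\le\lambda^d$.

For the lower bound, apply \eqref{Eq_M3} to the maxima over finite sets increasing to a dense subset of $Q_0$, and keep only $s\in Q_0$ in the integral. This gives $c_\lambda\ge\lambda^d\mathcal H/\E[\max_{Q_0}Z]$. By transitivity of the order, $c_{\lambda^j}\le c_\lambda^j$ for every integer $j\ge1$. We apply the previous bound to $\lambda^j$, take $j$-th roots and let $j\to\infty$, which yields $c_\lambda\ge\lambda^d$.

\subsubsection{The smoothness parameter}

Here constants may depend on $d$ and $I$. In $L^2(\R^d;\mathbb C)$, viewed as a real Hilbert space, let
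\[
v_y(\omega)=a_\psi\,(e^{i\omega\cdot y}-1)\,|\omega|^{-(d+\psi)/2},\qquad g_y=\partial v_y/\partial\psi,
\]
where $a_\psi>0$, which is smooth on $(0,2)$, is chosen so that $\delta(y,z)^2=|v_y-v_z|^2=2|y-z|^\psi$. The quantity $m_\rho$ is a locally Lipschitz function of $(v_y)_{y\in F}$. Its derivative with respect to $\psi$ is therefore its derivative along $v+tg$, which is given by Lemma \ref{Lem_Key} in the finite-dimensional span of the $v_y$ and $g_y$, $y\in F$.

Translations and rotations of the sites act isometrically on the increments of $(v,g)$. For $r>0$, the family $(v_{ry},g_{ry})_y$ is isometric to $r^{\psi/2}(v_y,\,g_y+\tfrac12(\log r)v_y)_y$. Hence $g_y-g_z-\tfrac12(\log|y-z|)(v_y-v_z)$ has norm at most $C\delta(y,z)$. With $\ell(y,z)=\tfrac12\log(1\vee|y-z|)$, we may thus write
\begin{equation}\label{Eq_Split}
g_y-g_z=\ell(y,z)(v_y-v_z)+\tilde g_{yz},\qquad|\tilde g_{yz}|\le C(1+\delta(y,z)).
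\end{equation}

For $z\in F$, let $V_z(r)$ be the maximum of $|G\cdot(v_y-v_z)|+|G\cdot(g_y-g_z)|$ over $y\in F$ with $|y-z|\le r$. By scaling, Dudley's bound on the unit ball and concentration, $\E[V_z(r)^4]\le Cr^{2\psi}(\log r)^4$ for $r\ge2$. Put
\[
\tilde M_z=\sup_{r\ge2}\big(3(\log r)V_z(r)-r^\psi\big)_+.
\]
Splitting into dyadic ranges of $r$ and using $(u-a)_+\le u^4/a^3$, we get $\E[\tilde M_z]\le C\sum_{k\ge1}k^82^{-k\psi}\le C$.

Let $S$ be a maximal subset of $F$ that is $1$-separated for the Euclidean distance, assign to each $y\in F$ a site $\bar y\in S$ with $|y-\bar y|\le1$, and take $\beta=1/32$. Abbreviate $\ell=\ell(x,s)$ and $\delta=\delta(x,s)$, and note that $\ell\le C\delta$. By \eqref{Eq_Id} and \eqref{Eq_Split},
\[
(\zeta-v_x)\cdot(g_x-g_s)=\ell\,\big(X_x-X_s-\delta^2/2\big)+\big(G+h-(v_x-v_s)\big)\cdot\tilde g_{xs}.
\]
We bound $X_x-X_{\bar x}$ by \eqref{Eq_Local} with $r=\sqrt2$. The terms involving $G$ then sum to at most $(3\ell+1)V_s(|x-s|+2)\le\tilde M_s+(|x-s|+2)^\psi$. Consequently
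\begin{equation}\label{Eq_Psi}
(\zeta-v_x)\cdot(g_x-g_s)\le\ell\,\big(X_{\bar x}-X_s-\delta^2/4\big)-\ell\delta^2/4+\tilde M_s+C\big(1+\delta^2+|h|^2\big).
\end{equation}
Since $u\le e^{\beta u}/\beta$ and $\delta(\bar x,s)^2\le2\delta^2+4$, the first term on the right is at most
\[
C\exp\big(\beta(X_{\bar x}-X_s)-\beta\,\delta(\bar x,s)^2/16\big).
\]
Its expectation is at most $C$, by Lemma \ref{Lem_Key} iii) and because $S$ is $1$-separated in $\R^d$.

It remains to bound the second term in Lemma \ref{Lem_Key} i). We have
\[
(v_s-v_{s'})\cdot(g_s-g_{s'})=\frac12\,\frac{\partial\,\delta(s,s')^2}{\partial\psi}\le\ell(s,s')\,\delta(s,s')^2.
\]
As $|s-s'|\le2\max(|x-s|,|x-s'|)$ and $(x,s')$ has the law of $(x,s)$, the expectation of the right-hand side is at most $8\,\E[(\ell+1)\delta^2]$. Together with \eqref{Eq_Psi}, the independence of $G$ and $s$, and $\E[|h|^2]\le2\,\E[\delta^2]$, this gives
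\[
\frac{\partial}{\partial\psi}\log m_\rho(\gamma_{1,\psi})\le\E\big[(C-\ell/8)\,\delta^2\big]+C.
\]
The variable inside the expectation is a function of $|x-s|$ that is negative outside a bounded interval, so it is bounded above by a constant. Integrating with respect to $\psi$ and applying Proposition \ref{Prop_Gauge} proves iii). \qed

\end{document}
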